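# A Short Proof of the K-hyperplane Minimax Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the uniform generalization bound of Osadchy, Hazan and Keren for the minimax risk of an intersection of $K$ half-spaces. Any distribution with the true mean and covariance can be turned into one with the empirical mean and covariance by scaling it down slightly and adding a small Gaussian. No event loses much probability in the process, so the bound follows from a single concentration estimate. The argument applies to all classifiers at once and removes the dependence on $K$. We complete the mixed hinge-minimax bound with an elementary estimate for the hinge term, whose published dependence on $K$ needs a correction.

## 1. Introduction

When negative examples are plentiful, it is economical to summarize them by their mean and covariance. The minimax risk (Lanckriet et al., 2003) charges a classifier its largest error over all distributions with these moments. In practice the moments are estimated, and the effect of the estimation on linear classifiers has been studied by Shawe-Taylor & Cristianini (2003), Honorio & Jaakkola (2014) and Cousins & Shawe-Taylor (2017). Osadchy et al. (2015), henceforth OHK, learn an intersection of $K$ half-spaces, using the minimax risk for the negative class and the hinge loss for the positive class. Their main generalization result (their Theorem 3, with Theorem 2 as the case $K=1$) bounds the minimax risk by its empirical version, uniformly over the hyperplanes. This is the theorem we reprove.

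OHK start from the theorem of Marshall & Olkin (1960) and use Lagrange duality to obtain a formula for the risk. For $K=1$ they split the perturbation of this formula into two terms, control each by a vector Bernstein inequality, and estimate the class proportion by Hoeffding's inequality. The calculation for general $K$ is omitted there. A journal sequel (Raviv et al., 2018) reports mixed-risk bounds of order $K/\sqrt m$ for $m$ samples.

Our proof never evaluates the risk. It compares the two families of distributions directly, and its only external tool is one application of McDiarmid's inequality. The hyperplanes play no part, so general $K$ is no harder than $K=1$. The constant improves from order $K/\alpha^2$ to order $1/\alpha$, where $\alpha$ is a lower bound on the eigenvalues of the covariance. No assumption on the empirical covariance is needed.

The ingredients have precedents. Moment matrices are standard in work on Chebyshev inequalities (Bertsimas & Popescu, 2005; Vandenberghe et al., 2007). Restoring a perturbed constraint by a convex combination is a classical device (Robinson, 1975). The closest relatives of our Lemma 1 are the Hoffman-type stability bounds for moment problems (Sun & Xu, 2016; Liu et al., 2019). Lemma 2 follows the argument of Shawe-Taylor & Cristianini (2003). Our contribution is to observe that one explicit Gaussian correction, which repairs the class proportion, mean and covariance together, proves the whole theorem.

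For completeness we also treat the hinge term. Its bound in OHK, of order $\sqrt{K/m}$, is false as stated. Section 4.2 gives a counterexample and proves the correct order, $K/\sqrt m$.

## 2. Background

Let $D$ be a distribution on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{-1,1\}$. The negative class has probability $\rho>0$, mean $\mu$ and covariance $\Sigma$. We assume $\Sigma\succeq\alpha I$ for some $\alpha>0$. Note that $\|\mu\|\le1$ and $\alpha\le\operatorname{tr}\Sigma\le1$.

The sample $S$ consists of $m$ independent draws $(x_j,y_j)$ from $D$. Let $\hat m$ be the number of negative examples and put $\hat\rho=\hat m/m$. Let $\hat\mu$ and $\hat\Sigma$ be their empirical mean and covariance, both normalized by $1/\hat m$. Vectors carry the Euclidean norm. Matrices carry the Frobenius norm, which dominates the operator norm.

We use the following form of the inequality of McDiarmid (1989). If replacing one example changes a real function $f(S)$ by at most $b$, then with probability at least $1-\delta$,

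$$
f(S)\le\mathbb Ef(S)+b\sqrt{\tfrac m2\log(1/\delta)}. \tag{1}
$$

## 3. Minimax Risk and Moment Matrices

We identify a classifier with the Borel set $C\subseteq\mathbb R^d$ that it labels positive. A matrix $W$ with columns $w_1,\dots,w_K$ defines the classifier $C_W=\{z:W^\top z\ge0\}$. Write $Z(\mu,\Sigma)$ for the set of probability distributions on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. The minimax risk and its empirical version are

$$
L^M_D(C)=\rho\sup_{P\in Z(\mu,\Sigma)}P(C),\qquad
L^M_S(C)=\hat\rho\sup_{P\in Z(\hat\mu,\hat\Sigma)}P(C),
$$

with $L^M_S=0$ if $\hat m=0$.

Let $v(z)$ be the column vector $(1,z-\mu)\in\mathbb R^{d+1}$. The *moment matrix* of a nonnegative measure $\nu$ is $M(\nu)=\int v(z)v(z)^\top d\nu(z)$, and it is linear in $\nu$. If $p>0$ and the distribution $P$ has mean $\mu+u$ and covariance $V$, then

$$
M(pP)=p\begin{pmatrix}1&u^\top\\ u&V+uu^\top\end{pmatrix}. \tag{2}
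$$

Two facts can be read off this formula.

**(a)** The moment matrix of a nonzero measure determines its mass, mean and covariance.

**(b)** Every positive definite matrix is a moment matrix. Indeed, it can be written as the right side of (2), where $p>0$ is its corner entry and $pV\succ0$ is the Schur complement of that entry. Take $P$ to be the Gaussian $N(\mu+u,V)$.

All members of $Z(\mu,\Sigma)$ have the same moment matrix,

$$
J=\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}\succeq\alpha I .
$$

## 4. Bound

We treat the negative class first. Section 4.1 contains the rest of the proof of the main theorem. Sections 4.2 and 4.3 are complements and are not needed for it.

### 4.1. A uniform bound for the minimax risk

The true and empirical moment matrices of the negative class are

$$
A=\rho J,\qquad \hat A=\frac1m\sum_{j=1}^mX_j,\qquad\text{where } X_j=1[y_j=-1]\,v(x_j)v(x_j)^\top .
$$

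Thus $\mathbb EX_j=A$. If $\hat m\ge1$, then $\hat A$ is the moment matrix corresponding to mass $\hat\rho$, mean $\hat\mu$ and covariance $\hat\Sigma$. The first lemma shows that the distance between these two matrices controls every classifier.

**Lemma 1.** *For every sample $S$ and every Borel set $C$,*

$$
L^M_D(C)\le L^M_S(C)+\|\hat A-A\|/\alpha .
$$

*Proof.* Fix $P\in Z(\mu,\Sigma)$ and $\varepsilon>\|\hat A-A\|/\alpha$. It suffices to show that $L_S^M(C)\ge\rho P(C)-\varepsilon$. This is trivial if $\varepsilon\ge\rho$, so assume $\varepsilon<\rho$.

Since $\varepsilon J\succeq\varepsilon\alpha I$, the matrix $\varepsilon J+\hat A-A$ is positive definite. By (b), it equals $M(\gamma)$ for a nonnegative measure $\gamma$. The nonzero measure

$$
\nu=(\rho-\varepsilon)P+\gamma
$$

has moment matrix $(\rho-\varepsilon)J+\varepsilon J+\hat A-A=\hat A$. By (a), $\nu$ is $\hat\rho$ times a member of $Z(\hat\mu,\hat\Sigma)$. Hence

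$$
L^M_S(C)\ge\nu(C)\ge(\rho-\varepsilon)P(C)\ge\rho P(C)-\varepsilon. \qquad\square
$$

It remains to bound the deviation of one sample average.

**Lemma 2.** *For every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
\|\hat A-A\|\le\frac{5\big(1+\sqrt{\log(1/\delta)}\big)}{\sqrt m}.
$$

*Proof.* We have $\|X_j\|\le\|v(x_j)\|^2=1+\|x_j-\mu\|^2\le5$. By independence,

$$
\mathbb E\|\hat A-A\|^2=\frac{\mathbb E\|X_1\|^2-\|A\|^2}{m}\le\frac{25}m,
$$

so $\mathbb E\|\hat A-A\|\le5/\sqrt m$. Any two possible values $X,X'$ of $X_j$ are positive semidefinite, so $\operatorname{tr}(XX')\ge0$ and $\|X-X'\|^2\le50$. Now apply (1) to $f(S)=\|\hat A-A\|$ with $b=\sqrt{50}/m$. $\square$

Together the lemmas give the main theorem.

**Theorem 1.** *Suppose that $\|x\|\le1$ almost surely and $\Sigma\succeq\alpha I$ with $\alpha>0$. For every $\delta\in(0,1]$, with probability at least $1-\delta$, all Borel sets $C$ satisfy*

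$$
L^M_D(C)\le L^M_S(C)+\frac{\sqrt{125}}{\alpha}\sqrt{\frac{\log(1/\delta)+1/4}{m}}. \tag{3}
$$

*In particular, (3) holds for $C=C_W$, simultaneously for all $K$ and all $W\in\mathbb R^{d\times K}$.*

*Proof.* Combine Lemmas 1 and 2. With $\ell=\log(1/\delta)$, the Cauchy–Schwarz inequality gives $1+\sqrt\ell=2\cdot\frac12+1\cdot\sqrt\ell\le\sqrt5\,\sqrt{1/4+\ell}$. $\square$

Theorem 3 of OHK asserts this inequality for the sets $C_W$, with $\alpha$ a lower bound on the eigenvalues of both $\Sigma$ and $\hat\Sigma$, and with the error term

$$
\left(\frac1{\sqrt2}+\sqrt{128}\,K\Big(\frac1\alpha+\frac1{\alpha^2}\Big)\right)\sqrt{\frac{\log(1/\delta)+1/4}{\hat m}} .
$$

Since $125<128$, $K\ge1$ and $\hat m\le m$, Theorem 1 implies it with its stated constant. Their Theorem 2 follows in the same way.

One may also compare the two suprema without the weights $\rho$ and $\hat\rho$. Given the labels, the negative examples are $\hat m$ independent draws from the negative class. When $\hat m\ge1$, Theorem 1 applied to that class alone gives (3) for the unweighted suprema, with $\hat m$ in place of $m$.

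### 4.2. A uniform bound for the hinge risk

Let $h_w(x,y)=1[y=1]\max\{0,1-w^\top x\}$. The hinge risk $L^H_D(W)$ is the expectation of $\sum_{i=1}^Kh_{w_i}$, and $L^H_S(W)$ is its sample average. As in OHK, we require $\|w_i\|\le1$. In this range the loss is affine in $w$, so no contraction lemma is needed.

**Theorem 2.** *For every $\delta\in(0,1]$, with probability at least $1-\delta$, all $W$ with $\|w_1\|,\dots,\|w_K\|\le1$ satisfy*

$$
L^H_D(W)\le L^H_S(W)+K\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt m}. \tag{4}
$$

*Proof.* Put $a=1[y=1]$ and $\xi=ax$, and let bars denote sample averages. For $\|w\|\le1$ we have $h_w=a-w^\top\xi\in[0,2]$, so

$$
f(S):=\sup_{\|w\|\le1}\big(\mathbb Eh_w-\bar h_w\big)=(\mathbb Ea-\bar a)+\|\bar\xi-\mathbb E\xi\| .
$$

The first term has mean zero and the second has second moment at most $1/m$. Hence $\mathbb Ef\le1/\sqrt m$. Apply (1) with $b=2/m$, and use $L^H_D(W)-L^H_S(W)\le Kf(S)$. $\square$

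Adding (3) and (4) bounds the mixed risk $L_D^M(C_W)+L_D^H(W)$ with probability at least $1-2\delta$.

OHK state (4) with the error term $\sqrt{4K/m}+\sqrt{2\log(2/\delta)/m}$. Theorem 2 implies this for $K=1$, but in general the factor $K$ is unavoidable. Take $d=1$, all labels positive, and $x$ uniform on $\{-1,1\}$. Choosing every $w_i=\operatorname{sign}\bar x$ gives

$$
L^H_D(W)-L^H_S(W)=K|\bar x| .
$$

By the central limit theorem, this is at least $K/\sqrt m$ with probability greater than $0.3$ once $m$ is large. For $K=9$ and $\delta=1/4$, their error term is less than $8.1/\sqrt m$, so their inequality fails with probability greater than $\delta$. In the same example the Rademacher complexity of the loss class is $K\,\mathbb E|\bar x|\sim K\sqrt{2/(\pi m)}$. For $K\ge2$ and large $m$, this exceeds the bound $\sqrt{K/m}$ in their Theorem 4. The corrected order in (4) agrees with the one reported by Raviv et al. (2018).

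### 4.3. The closed form of the minimax risk

Fact (b) also yields the Marshall–Olkin formula and the closed form that OHK derive from it in their Theorem 1. The argument is a version of the usual moment-matrix one.

**Theorem 3.** *Let $z^*$ minimize $q(z)=(z-\mu)^\top\Sigma^{-1}(z-\mu)$ over a nonempty closed convex set $C$. Then*

$$
\sup_{P\in Z(\mu,\Sigma)}P(C)=\frac1{1+q(z^*)} .
$$

*If $C=C_W$ and $\tilde W$ consists of the columns of $W$ orthogonal to $z^*$, then $q(z^*)=\mu^\top\tilde W(\tilde W^\top\Sigma\tilde W)^+\tilde W^\top\mu$. Here $^+$ denotes the pseudoinverse, and the expression is zero if $\tilde W$ is empty.*

*Proof.* We have $v(z)^\top J^{-1}v(z)=1+q(z)$. So for $p>0$ the matrix $J-p\,v(z)v(z)^\top$ is positive semidefinite exactly when $p(1+q(z))\le1$, and positive definite when the inequality is strict.

Suppose $P\in Z(\mu,\Sigma)$ has $P(C)=p>0$, and let $z\in C$ be its conditional mean on $C$. By (2), $J\succeq M(P|_C)\succeq p\,v(z)v(z)^\top$. Hence $p\le1/(1+q(z))\le1/(1+q(z^*))$.

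Conversely, if $0<p<1/(1+q(z^*))$, then (b) gives a measure with moment matrix $J-p\,v(z^*)v(z^*)^\top$. Adding an atom of mass $p$ at $z^*$ produces a member of $Z(\mu,\Sigma)$ that gives $C$ probability at least $p$.

Finally, near $z^*$ the subspace $\{z:\tilde W^\top z=0\}$ lies in $C_W$. Thus $z^*$ minimizes $q$ on this subspace locally, and by convexity globally. In the coordinates $\Sigma^{-1/2}z$, this minimum is the squared length of the projection of $\Sigma^{-1/2}\mu$ onto the column space of $\Sigma^{1/2}\tilde W$, which is the stated expression. $\square$

## 5. Conclusions and Future Work

The minimax risk generalizes because the family of distributions that defines it changes little when its moments are perturbed. The shape of the classifier is irrelevant, so Theorem 1 applies equally to hyperplanes with offsets and to unions of intersections.

Like the original bound, ours has no explicit dependence on $d$, but $\operatorname{tr}\Sigma\le1$ forces $\alpha\le1/d$. A natural next step is to apply the same correction to a regularized covariance, which would give a more useful guarantee in high dimension.
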